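# Finding Formulations with Few Integer Variables for Cyclic Timetabling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liebchen showed that a periodic event scheduling instance on a connected graph with $n$ nodes and $m$ arcs can be encoded with $k=m-n+1$ integer variables, one per element of an integral cycle basis. We determine how many integer variables are needed when they do not have to belong to cycles. We assume integer data and arc spans smaller than the period $T$.

For $k\ge2$, let $\nu$ be the sum of $\lceil\log_2\min\{\deg v,T\}\rceil$ over the nodes that remain after pendant trees are removed and chains of degree-two nodes are shortened. Every instance has an exact mixed-integer linear formulation with $O(m\log T)$ variables and constraints, of which at most $\nu=O(n\log(2m/n))$ variables are integer. Conversely, for every such graph and every $T\ge2$, some choice of time bounds forces $\nu/82$ integer variables, even in convex formulations of unlimited size.

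For binary variables and sufficiently large $T$, the worst-case answer is exactly $\lceil\log_2\tau\rceil$, where $\tau$ is the number of spanning trees, and it is attained in polynomial size. For large complete graphs and $T\ge n^3$, the worst-case number of general integer variables is within one of $(n-2)\log_2n$.

## 1 Introduction and Scope

The periodic event scheduling problem (PESP) of Serafini and Ukovich [12] asks for event times whose differences, taken modulo a period, lie in prescribed intervals. A mixed-integer program needs integer variables to express the modulo operation. Liebchen [5] compared formulations by two quantities: the number of these variables, and the *width*, which is the product of the sizes of their ranges. We study how small the two quantities can be.

**Related Work.** Fixing the integer variables along a spanning tree leaves $k=m-n+1$ of them [12]. Liebchen [5] and Liebchen and Peeters [6] identified the integral cycle bases as the cycle bases that give a valid formulation with $k$ integer variables, and [5] presents this number as the minimum. That statement concerns variables attached to cycles. The cycle formulation is still the standard one [7], and work on choosing its basis continues [11]. For integer timetables one can also write every event time in binary. This takes $(n-1)\lceil\log_2T\rceil$ variables, and we regard it as folklore.

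The role of spanning trees whose arcs lie at their bounds goes back to Nachtigall [9]. Bortoletto, Lindner and Masing [1] relate the convex pieces of the solution set to shortest path trees and to zonotopal tilings, and derive lower bounds on the width of cycle bases. Lemma 2 below is a version of their correspondence.

We also use three general tools: the midpoint argument of Lubin, Vielma and Zadik [8], the logarithmic modeling of a finite choice (see Vielma and Nemhauser [14]), and the simulation of Boolean circuits by linear inequalities (see Valiant [13]). Lower bounds for small formulations that only preserve a convex hull were obtained for other problems in [2, 4].

**Contribution and Scope.** For every graph with $k\ge2$ and every period, we determine the worst-case number of integer variables up to an absolute constant (Theorem 1). The cycle formulation is optimal on 2-degenerate graphs when $T>k$, but on dense graphs it uses almost the square of the necessary number. For example, on $K_{100}$ with $T=60$ it has 4851 integer variables, whereas our formulation has 594.

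For $T\ge4k$ we determine the worst-case width up to a factor of four, and for sufficiently large $T$ we determine the number of binary variables exactly (Theorem 2). On large complete graphs with $T\ge n^3$, general integer variables save at most one variable over binary ones (Theorem 3).

Apart from Proposition 1, the lower bounds refer to the worst choice of time bounds on the given graph. We make no claim about the running times of solvers, and we do not treat minimization over integral cycle bases.

## 2 Periodic Scheduling and Its Encodings

Let $D=(V,A)$ be a connected digraph without loops, with $n$ nodes, $m$ arcs, cyclomatic number $k=m-n+1$, and $\tau$ spanning trees. Parallel arcs are allowed. Degrees, paths and trees refer to the underlying undirected graph. Logarithms have base two.

An *instance* on $D$ consists of an integer period $T\ge2$ and vectors $\ell,u\in\mathbb Z^A$ with $0\le\ell_a<T$ and $0\le u_a-\ell_a<T$. For $\pi\in\mathbb R^V$ and $a=(i,j)$, write $(\nabla\pi)_a=\pi_j-\pi_i$. A *periodic tension* is a vector $x=\nabla\pi+Tp$ with $p\in\mathbb Z^A$. It is *feasible* if $\ell\le x\le u$, and $X$ denotes the set of feasible periodic tensions.

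Let $\Gamma$ be the $m\times k$ cycle matrix of an integral cycle basis, for instance the fundamental cycles of a spanning tree. A vector $x$ is a periodic tension if and only if
$$\omega(x):=\Gamma^tx/T\in\mathbb Z^k,$$
see [5, 6]. This is the cycle formulation. We call $\omega(x)$ the *offset* of $x$, and $\omega(x)\bmod2$ its *parity*.

Two periodic tensions $x,x'$ have the same offset if and only if $x-x'=\nabla\pi$ for some $\pi$. They have the same parity if and only if $(x-x')/2$ is a periodic tension. Equivalently, the signed sum of $x-x'$ along every oriented cycle lies in $2T\mathbb Z$.

**Definition 1 (Encoding).** For a convex set $Q\subseteq\mathbb R^A\times\mathbb R^s\times\mathbb R^d$, put
$$X_Q=\{x\mid (x,y,z)\in Q\text{ for some }y\in\mathbb R^s,\ z\in\mathbb Z^d\}.$$
We call $Q$ an *encoding with $d$ integer variables* if $X_Q\subseteq X$ and, when $X\ne\emptyset$, every linear function attains its minimum over $X$ at a point of $X_Q$. The encoding is *exact* if $X_Q=X$, and *linear* if $Q$ is a polyhedron. We write $\iota_T(D)$ for the least $d$ such that every instance on $D$ with period $T$ has an encoding with $d$ integer variables.

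The cycle formulation shows $\iota_T(D)\le k$. All encodings that we construct are exact and linear, so our bounds on $\iota_T(D)$ remain true if these two properties are required.

If each integer variable comes with bounds, the *width* of the encoding is the number of integer points in the resulting box. For the cycle formulation with the bounds of Odijk [10], this is the width used in [5].

**The Kernel.** Suppose $k\ge2$. Repeatedly deleting nodes of degree one leaves the *core* of $D$. In the core, repeatedly contract an arc that joins two nodes of degree two. Since the core is not a cycle, no loop arises. The result is the *kernel* $D^\circ$. Its degrees are at least two, and its nodes of degree two are pairwise non-adjacent. Define
$$\nu_T(D):=\sum_{v\in V(D^\circ)}\big\lceil\log\min\{\deg_{D^\circ}v,\ T\}\big\rceil .$$
By concavity of the logarithm, $\nu_T(D)\le n(1+\log(2m/n))$ for every $T$.

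**Theorem 1.** *Let $k\ge2$ and $T\ge2$.*

1. *For every instance on $D$ with period $T$, one can construct in polynomial time an exact linear encoding with $O(m\log T)$ variables and constraints and at most $\nu_T(D)$ integer variables.*
2. *We have $\iota_T(D)\ge\nu_T(D)/82$.*
3. *If the underlying graph is simple with minimum degree at least three, then $\iota_T(D)\ge\nu_T(D)-4n$.*

In particular, $\iota_T(D)=(1-o(1))\,\nu_T(D)$ on simple graphs when both the minimum degree and $T$ tend to infinity.

**Theorem 2.** *For every instance, one can construct in polynomial time an exact linear encoding whose integer variables are $\lceil\log\tau\rceil$ binary variables. Its width is less than $2\tau$.*

*Conversely, for every $D$ and $T$ there is an instance all of whose encodings have width at least $(1-2k/T)\tau$. If all integer variables are binary, this instance requires at least $\lceil\log\tau\rceil-1$ of them when $T\ge4k$, and at least $\lceil\log\tau\rceil$ when $T>2k\tau$.*

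The constructions are given in Section 4 and the lower bounds in Section 5.

**Offsets and Parities as Obstacles.** A *tree solution* is a point $x\in X$ with $x_a\in\{\ell_a,u_a\}$ on all arcs of some spanning tree. The last part of the next lemma is the midpoint argument of [8].

**Lemma 1.** *Let $Q$ be an encoding with $d$ integer variables.*

1. *Every tree solution belongs to $X_Q$.*
2. *If $X_Q$ contains points with $N$ different offsets, then $z$ takes at least $N$ different integer values.*
3. *If $X_Q$ contains points with $N$ different parities, then $2^d\ge N$.*

*Proof.* Given a tree solution, assign weight $+1$ to the tree arcs at their lower bound, $-1$ to the other tree arcs, and $0$ to the remaining arcs. Every minimizer agrees with the given solution on the tree. It therefore agrees with it modulo $T$ on every arc. Since $u_a-\ell_a<T$, the two are equal. This proves the first claim.

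Now let $(x,y,z)$ and $(x',y',z')$ be points of $Q$ with $z,z'$ integral. If $z=z'$, the segment between $x$ and $x'$ lies in $X$. The linear map $\omega$ is integral on this segment, hence constant. If $z\equiv z'\pmod2$, then $(x+x')/2\in X$, so $\omega(x)\equiv\omega(x')\pmod2$. ∎

## 3 Tree-Classification of Offsets

Fix a root $r\in V$. For an arc $a$ and one of its ends $v$, put $c(a,v)=u_a$ if $v$ is the head of $a$, and $c(a,v)=-\ell_a$ if $v$ is its tail. A spanning tree $H$ determines a vector $\rho^H\in\{0,\dots,T-1\}^V$ by
$$\rho^H_r=0,\qquad \rho^H_v=(\rho^H_w+c(a,v))\bmod T,\tag{1}$$
where $a$ is the arc joining $v$ to its parent $w$. For $\rho\in\{0,\dots,T-1\}^V$ and $a=(i,j)$, let
$$q_a(\rho)=[\rho_j-\rho_i<\ell_a]+[\rho_j-\rho_i+T<\ell_a],\tag{2}$$
where brackets denote truth values. This is the unique integer for which $\rho_j-\rho_i+Tq_a(\rho)$ lies in $[\ell_a,\ell_a+T)$. Finally, put
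$$x^H=\nabla\rho^H+Tq(\rho^H).$$
In $x^H$, tree arcs pointing away from the root are at their upper bounds, and the other tree arcs are at their lower bounds. So $x^H$ is a tree solution whenever it is feasible.

**Lemma 2 (cf. [1]).** *Every $x\in X$ has the same offset as some feasible $x^H$. If $x^H$ and $x^{H'}$ are feasible and have the same offset, then $x^H=x^{H'}$.*

*Proof.* Write $x=\nabla\pi+Tp$. Let $\pi^*$ maximize the sum of the coordinates over the nonempty polytope
$$\{\pi'\mid\pi'_r=0,\ \ell\le\nabla\pi'+Tp\le u\},$$
and put $x^*=\nabla\pi^*+Tp$. Grow a tree from $r$. In each step, add an arc that leaves the current node set and is at its upper bound in $x^*$, or one that enters it and is at its lower bound.

If the process stopped at a proper subset of $V$, we could increase $\pi^*$ slightly on all other nodes, contradicting maximality. So it yields a spanning tree $H$, and $\pi^*\equiv\rho^H\pmod T$. The entries of $x^*$ and $x^H$ are thus congruent modulo $T$ and lie in $[\ell_a,\ell_a+T)$. Hence $x^*=x^H$.

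For the second claim, write $x^H-x^{H'}=\nabla\eta$ with $\eta_r=0$. Since $x^{H'}$ is feasible, $\eta$ does not decrease along the paths of $H$ that start at $r$. Hence $\eta\ge0$, and by symmetry $\eta\le0$. ∎

Our lower bounds use the *random instance*: the $\ell_a$ are independent and uniform in $\{0,\dots,T-1\}$, and $u_a=\ell_a+T-1$. In this instance, every integer potential $\rho$ gives a feasible tension, with entries $\ell_a+((\nabla\rho-\ell)_a\bmod T)$. In particular, every $x^H$ is feasible. Call $H$ *degenerate* if some arc outside $H$ is at one of its bounds in $x^H$.

**Lemma 3.** *In the random instance, for each fixed tree $H$, the slacks $x^H_a-\ell_a$ with $a\notin H$ are independent and uniform in $\{0,\dots,T-1\}$. Thus $H$ is degenerate with probability at most $2k/T$. Different nondegenerate trees give different offsets.*

*Proof.* The vector $\rho^H$ depends only on the bounds of the arcs in $H$. Conditioning on these gives the first two claims. If $H\ne H'$ give the same offset, then $x^H=x^{H'}$ by Lemma 2. An arc of $H'\setminus H$ then shows that $H$ is degenerate. ∎

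## 4 Algorithms

An *offset generator* is a system of linear constraints on a vector $p\in\mathbb R^A$ and auxiliary variables, with some variables declared integer, such that:

- **(G1)** In every solution, $p$ is integral.
- **(G2)** For every $x\in X$ there is a solution with $x-Tp=\nabla\pi$ for some $\pi\in\mathbb R^V$.

Adding continuous variables $x,\pi$ and the constraints $x=\nabla\pi+Tp$, $\ell\le x\le u$ to a generator gives an exact linear encoding. We build generators from two standard devices.

**Selectors.** To choose one of $N$ options, assign them distinct vectors $e_1,\dots,e_N\in\{0,1\}^{\lceil\log N\rceil}$ and require
$$\sigma\ge0,\qquad\sum_i\sigma_i=1,\qquad z=\sum_i\sigma_ie_i\ \text{ integral}.$$
Then $z$ is a vertex of the cube, so the continuous vector $\sigma$ is a unit vector. Every unit vector is possible.

**Circuits.** Represent a NOT gate by $g=1-\alpha$. Represent an AND gate by $0\le g\le\alpha$, $g\le\beta$ and $g\ge\alpha+\beta-1$. If the inputs of a Boolean circuit lie in $\{0,1\}$, these constraints force every gate variable to take its Boolean value. No gate variable has to be declared integer.

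**Choosing the Tree Node by Node.** By Lemma 2, it suffices to choose a spanning tree and evaluate (1) and (2). Each node will specify its parent arc or its time, whichever takes fewer bits.

**Lemma 4.** *Every instance has an offset generator with $O(m\log T)$ variables and constraints and $\sum_{v\ne r}\lceil\log\min\{\deg v,T\}\rceil$ integer variables. It can be constructed in polynomial time.*

*Proof.* For a single node the empty system suffices. Otherwise, let $L=\lceil\log T\rceil$ and give each node a vector $\beta_v\in[0,1]^L$, intended to hold the binary digits of $\rho_v$. Fix $\beta_r=0$. Call a node $v\ne r$ *heavy* if $\deg v>T$, and *light* otherwise.

For heavy $v$, declare $\beta_v$ integer. For light $v$, introduce a selector $(\sigma_{v,a})_a$ over the arcs at $v$. These are all the integer variables.

Introduce also a continuous variable $h_v$ for every node. For each light $v$ and each arc $a$ joining $v$ to a node $w$, take a circuit that adds the constant $c(a,v)$ modulo $T$. Its input is $\beta_w$, and we call its output $o_{v,a}$. Impose
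$$h_v\ge h_w+1-n(1-\sigma_{v,a}),\qquad \|\beta_v-o_{v,a}\|_\infty\le1-\sigma_{v,a}.\tag{3}$$
For each arc $a=(i,j)$, take a circuit with inputs $\beta_i,\beta_j$ that computes the two truth values in (2), and let $p_a$ be their sum. Addition and comparison need $O(L)$ gates, which gives the stated size.

To prove (G1), consider a solution. Every light node selects one arc, and $h$ is strictly smaller at the other end of that arc. Following selected arcs therefore leads to the root or to a heavy node, whose vector $\beta$ is binary. By (3) and induction along the selected arcs, all vectors $\beta_v$ are binary. Hence all gate variables are binary, and $p$ is integral.

To prove (G2), take the tree $H$ that Lemma 2 provides for $x$. Let every light node select its parent arc, let $h_v$ be the depth of $v$ in $H$, and let $\beta_v$ hold the digits of $\rho^H_v$. Evaluate all gates. Then (3) holds and $p=q(\rho^H)$. Since $x-x^H=\nabla\eta$ for some $\eta$, we obtain $x-Tp=\nabla(\rho^H+\eta)$. ∎

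*Proof of Theorem 1, part 1.* Let $B$ be the set of nodes of degree at least three in the core. The arcs of the core outside $D[B]$ split into *threads*. These are paths, possibly closed, whose ends lie in $B$ and whose inner nodes have degree two in the core. Threads correspond bijectively to the degree-two nodes of $D^\circ$.

Apply Lemma 4 to each component of $D[B]$. In each thread, choose one arc $a$ and declare $p_a$ integer. Fix $p_a=0$ on all remaining arcs, and call their set $A_0$. This uses at most $\nu_T(D)$ integer variables, and (G1) holds.

For (G2), let $x=\nabla\pi+Tp^0\in X$. On each component of $D[B]$, the generator supplies an integral vector $p$ such that $p-p^0$ is a gradient. So $p=p^0+\nabla\kappa$ on $D[B]$ for some $\kappa\in\mathbb Z^B$.

The graph $(V,A_0)$ is a forest in which every component contains exactly one node of $B$. Hence $\kappa$ extends to an integer vector on $V$ with $p^0+\nabla\kappa=0$ on $A_0$. The vector $p=p^0+\nabla\kappa$ belongs to a solution, and $x-Tp=\nabla(\pi-T\kappa)$. ∎

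Since $p$ is integral in every solution, the cycle inequalities of [10] can be added to this encoding unchanged.

**Choosing the Tree at Once.** Alternatively, the binary variables can hold the index of a spanning tree.

*Proof of Theorem 2, upper bound.* Spanning trees can be numbered $0,\dots,\tau-1$ so that a tree is computable from its number in polynomial time [3]. Indeed, count the trees containing the first arc by the matrix-tree theorem. Contract or delete that arc according to the given number, and recurse.

Assign tree $0$ to all larger numbers. For a given instance, the map from a string of $\lceil\log\tau\rceil$ bits to the truth values in (2) for $\rho^H$ is computable in polynomial time. The standard simulation of algorithms by circuits thus yields a circuit for this map in polynomial time. Declare its inputs binary, and let $p_a$ be the sum of the two outputs for $a$. Then (G1) holds, and (G2) follows from Lemma 2. ∎

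For comparison, take $K_n$ with $u_a-\ell_a=T-1$ and $T\ge3$. The spans along any cycle sum to at least $2T$. So every cycle basis has width at least $2^{(n-1)(n-2)/2}$, whereas the encoding above has width less than $2n^{n-2}$.

## 5 Lower Bounds

*Proof of Theorem 2, lower bound.* By Lemma 3, some outcome of the random instance has at least $(1-2k/T)\tau$ tree solutions with different offsets. By Lemma 1, the vector $z$ takes at least this many values in any encoding. The number is at least $\tau/2$ when $T\ge4k$, and it exceeds $\tau-1$ when $T>2k\tau$. ∎

General integer variables can distinguish many offsets, so for them we have to count parities.

**Merge Sequences.** Start from the partition of $V$ into single nodes. Repeatedly merge two classes that are joined by an arc, until one class remains. Every class then induces a connected subgraph. Let $b_j$ be the number of arcs between the two classes merged in step $j$. Every arc is counted once, so $\sum_j(b_j-1)=k$.

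The expected number of distinct values among $b$ independent uniform residues modulo $T$ is
$$f(b)=T\big(1-(1-1/T)^b\big).$$
Let $\lambda(D)$ be the maximum of $\sum_j\log f(b_j)$ over all merge sequences.

**Lemma 5.** *We have $\iota_T(D)\ge\lambda(D)$.*

*Proof.* Fix a merge sequence and take the random instance. For every class $U$ we construct a set $S(U)$ of tree solutions of the instance induced on $U$. Its elements come from integer potentials and have pairwise different parities. The set depends only on the bounds inside $U$. For a single node, it consists of the empty vector.

Suppose that $U$ and $W$ are merged, and let $E$ be the set of the $b$ arcs between them. Fix $x'\in S(U)$ and $x''\in S(W)$, with integer potentials $\rho'$ and $\rho''$. For $t\in\mathbb Z$, let $x(t)$ be the feasible tension given by $\rho'$ on $U$ and $\rho''+t$ on $W$.

When $t$ increases by one, the tension of an arc from $U$ to $W$ increases by one, except that once per period it jumps from $u_a$ to $\ell_a$. The tension of an arc from $W$ to $U$ decreases by one, except that once per period it jumps from $\ell_a$ to $u_a$. For $a\in E$, let $t_a\in\{0,\dots,T-1\}$ be such that the jump occurs between $t_a-1$ and $t_a$. Then $a$ is at a bound in $x(t_a)$, so $x(t_a)$ is a tree solution on $U\cup W$.

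Suppose $t_a<t_{a'}$. Take a cycle that consists of $a$, $a'$, a path in $U$ and a path in $W$. As $t$ goes from $t_a$ to $t_{a'}$, the arc $a'$ jumps once and $a$ does not jump. The regular changes cancel along the cycle, so its signed sum changes by $\pm T$. Hence $x(t_a)$ and $x(t_{a'})$ have different parities.

Let $S(U\cup W)$ consist of the vectors $x(t_a)$, for all pairs $(x',x'')$ and all $a\in E$. Vectors from different pairs already differ in parity inside $U$ or inside $W$. Given the bounds inside $U$ and $W$, the residues $t_a$ of a fixed pair are independent and uniform. Moreover, $S(U)$ and $S(W)$ are independent. Therefore
$$\mathbb E|S(U\cup W)|=f(b)\cdot\mathbb E|S(U)|\cdot\mathbb E|S(W)|.$$
Some outcome thus has $|S(V)|\ge\prod_jf(b_j)$, and Lemma 1 applies. ∎

The function $f$ is increasing and concave, with $f(0)=0$ and $f(T)\ge(1-1/e)T$. Also $f(1)=1$, $f(2)\ge3/2$ and $f(3)\ge7/4$. Consequently,
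$$f(b)\ge\tfrac12\min\{b,T\},\qquad\text{and}\qquad\log f(b)\ge\tfrac25(b-1)\ \text{ for }b\in\{1,2,3\}.\tag{4}$$

**Merge Sequences from Node Orders.** Given an order of the nodes, insert them one at a time. Merge each new node $v$ successively with the $c_v$ components, among the earlier nodes, to which it is adjacent. Then $\sum_vc_v=n-1$.

Let $d_v$ be the number of arcs between $v$ and earlier nodes, and put $\varphi(d)=\log\min\{\max\{d,1\},T\}$. If $d_v\ge1$, one of the merges of $v$ has $b\ge d_v/c_v$. By (4), this merge contributes at least $\varphi(d_v)-1-\log c_v\ge\varphi(d_v)-c_v$. All other contributions are nonnegative, so
$$\lambda(D)\ge\sum_v\varphi(d_v)-n.\tag{5}$$

This estimate is useful when degrees are large. The next lemma covers small degrees.

**Lemma 6.** *A kernel $D^\circ$ with $n^\circ$ nodes satisfies $\lambda(D^\circ)\ge n^\circ/20$.*

*Proof.* Let $H$ be a spanning tree, and let $F$ be a maximal forest among the other arcs. Let $U$ be the set of ends of arcs outside $H$. By maximality, each node of $U$ meets $F$, so $|U|\le2|F|$.

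Every leaf of $H$ lies in $U$, and a node outside $U$ has the same degree in $H$ as in $D^\circ$. A tree has fewer nodes of degree at least three than leaves. So at most $|U|$ nodes outside $U$ have degree at least three.

The degree-two nodes outside $U$ are pairwise non-adjacent. They therefore subdivide distinct edges of a tree on the other nodes, of which there are at most $2|U|$. Altogether, $n^\circ\le4|U|\le8|F|$.

Since $H\cup F$ is a union of two forests, each of its subgraphs has a node of degree at most three. Hence there is an order in which every node is joined to earlier nodes by at most three arcs of $H\cup F$. The resulting merge sequence of $H\cup F$ has $b_j\le3$ and $\sum_j(b_j-1)=|F|$. It is also a merge sequence of $D^\circ$, where the numbers $b_j$ can only be larger. By (4), $\lambda(D^\circ)\ge\frac25|F|\ge n^\circ/20$. ∎

*Proof of Theorem 1, parts 2 and 3.* Each step that leads from $D$ to $D^\circ$ is a merge with $b=1$. So Lemma 5 gives $\iota_T(D)\ge\lambda(D)\ge\lambda(D^\circ)$.

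Apply (5) to $D^\circ$, once for an arbitrary order and once for its reverse. For every node $v$, one of the two orders has $d_v\ge\frac12\deg v$. Adding the two inequalities gives
$$2\lambda(D^\circ)\ge\sum_v\big(\varphi(\deg v)-1\big)-2n^\circ\ge\nu_T(D)-4n^\circ .$$
With Lemma 6, we obtain $\nu_T(D)\le82\,\lambda(D^\circ)$. This proves part 2.

In part 3 we have $D^\circ=D$. Choose the order uniformly at random. Since the graph is simple, $d_v$ is uniform in $\{0,\dots,\Delta\}$, where $\Delta=\deg v$. For $d\le\Delta$ we have $\varphi(d)\ge\varphi(\Delta)+\log(\max\{d,1\}/\Delta)$. Using $\Delta!\ge(\Delta/e)^\Delta$, we get
$$\mathbb E\,\varphi(d_v)\ge\varphi(\Delta)-\frac{\Delta\log e+\log\Delta}{\Delta+1}\ge\varphi(\Delta)-2.$$
Now (5) yields $\lambda(D)\ge\sum_v\varphi(\deg v)-3n\ge\nu_T(D)-4n$. ∎

**Individual Instances.** If the size of the formulation is unrestricted, the answer can be located for each instance up to an additive term.

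**Proposition 1.** *Suppose that the points of $X$ have $N\ge1$ different offsets. Then there is an exact linear encoding with $\lceil\log N\rceil$ integer variables, and every exact encoding has at least $\log N-2(n-1)$.*

*Proof.* A selector over one vector $p$ per offset is an offset generator. For the lower bound, by Lemma 1 it suffices to show that at most $4^{n-1}$ offsets share a parity.

Fix $x^0\in X$. For each $x\in X$ of the same parity, choose a potential $\theta^x\in[0,T)^V$ of the periodic tension $(x-x^0)/2$, with $\theta^x_r=0$. Divide $[0,T)$ into four half-open intervals of equal length. Suppose that $\theta^x_v$ and $\theta^{x'}_v$ lie in the same interval for every $v\ne r$.

Then $(x-x')/2$ and $\nabla(\theta^x-\theta^{x'})$ are congruent modulo $T$, and all their entries have absolute value less than $T/2$. They are therefore equal, so $x$ and $x'$ have the same offset. ∎

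## 6 Special Classes of Graphs

We first describe when the cycle formulation is best possible. A graph is *2-degenerate* if each of its subgraphs has a node of degree at most two.

**Corollary 1.** *If $D$ is 2-degenerate and $T>k$, then $\iota_T(D)=k$. On a family of graphs with $k\ge2$ and arbitrary periods, the ratio $k/\iota_T(D)$ is bounded if and only if the kernels have bounded average degree.*

*Proof.* A 2-degenerate graph has a node order with all $d_v\le2$. Its merge sequence has exactly $k$ steps with $b=2$. By Lemma 5,
$$2^{\iota_T(D)}\ge(2-1/T)^k\ge2^k\Big(1-\frac k{2T}\Big)>2^{k-1}.$$
For the second claim, let the kernel have average degree $\delta$. Then $k=n^\circ(\delta/2-1)+1$ and $n^\circ\le\nu_T(D)\le n^\circ(1+\log\delta)$. Apply Theorem 1. ∎

At the other extreme, let $K_n$ be a complete graph with arbitrarily oriented edges. It has $\tau=n^{n-2}$ spanning trees. We show that almost all of them can be given different parities.

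**Theorem 3.** *For all sufficiently large $n$ and all $T\ge n^3$,*
$$|\iota_T(K_n)-(n-2)\log n|<1 .$$

*Proof.* The upper bound follows from Theorem 2. For the lower bound, take the random instance. Call a tree $H$ *isolated* if every $x\in X$ with the parity of $x^H$ also has the offset of $x^H$. We claim that every fixed tree $H$ of maximum degree at most $n/2$ is isolated with probability $1-o(1)$, uniformly in $H$ and $T$.

*Coloring the pairs.* For an arc $a=(v,w)$, put $s(v,w)=(x^H_a-\ell_a)/T$ and $s(w,v)=1-s(v,w)$. Give each ordered pair $(v,w)$ the color $\lfloor12\,s(v,w)\rfloor$. By Lemma 3, the colors of different arcs outside $H$ are independent. In either direction, each of the colors $0,\dots,11$ has probability at least $1/24$. With probability $1-o(1)$, the following hold for each of these twelve colors.

- **(a)** For every node $v$, at least $n/100$ pairs $(v,w)$ have this color.
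- **(b)** For any two disjoint sets $W,U$ of at least $n/1200$ nodes each, some pair in $W\times U$ has this color.

Statement (a) follows from Chernoff's bound, because every node meets at least $n/2-1$ arcs outside $H$. Statement (b) fails with probability at most $12\cdot4^n(23/24)^{(n/1200)^2-n}$. We show that (a) and (b) make $H$ isolated.

*Excluding colors.* Let $x\in X$ have the parity of $x^H$, and put $y=(x-x^H)/(2T)$. There is a map $\theta:V\to\mathbb R/\mathbb Z$ with $y\equiv\nabla\theta\pmod1$. Feasibility of $x$ gives $|y_a|<1/2$ for all arcs. For every ordered pair, with $s=s(v,w)$, it also gives
$$\theta_w-\theta_v\in\Big[-\frac s2,\ \frac{1-s}2\Big]\pmod1.\tag{6}$$

Consider an interval $J=[\alpha,\beta]\subseteq[\frac1{12},\frac{11}{12}]$ of length at most $\frac14$. Modulo $1$, the interval in (6) misses $J$ whenever
$$\max\{0,1-2\alpha\}<s<\min\{1,2-2\beta\}.$$
This range has length at least $1/6$, so it contains all values of $s$ of some color in $\{0,\dots,11\}$. Thus one color, depending only on $J$, is absent from all pairs with $\theta_w-\theta_v\in J$.

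*Locating the nodes.* After a rotation of $\theta$, the set $U=\{w\mid\theta_w\in[0,\frac1{12})\}$ has at least $n/12$ nodes. For $j=2,\dots,10$, let $W_j=\{v\mid\theta_v\in[\frac j{12},\frac{j+1}{12})\}$. Pairs $(v,w)\in W_j\times U$ have $\theta_w-\theta_v\in[\frac{11-j}{12},\frac{13-j}{12}]$, so they miss a color. By (b), $|W_j|<n/1200$. Hence fewer than $n/100$ nodes lie outside
$$U'=\{w\mid\theta_w\in[-\tfrac1{12},\tfrac2{12})\}.$$

Suppose that some node has $\theta_v\in[\frac3{12},\frac{10}{12}]$. For $w\in U'$, the difference $\theta_w-\theta_v$ lies in $[\frac{11}{12}-\theta_v,\frac{14}{12}-\theta_v]$. This is a subinterval of $[\frac1{12},\frac{11}{12}]$ of length $\frac14$. So the pairs in $\{v\}\times U'$ miss a color, which contradicts (a).

All values of $\theta$ therefore have representatives in $(-\frac2{12},\frac3{12})$. For these representatives, $y-\nabla\theta$ is integral with entries of absolute value less than one. Hence $y=\nabla\theta$, and $x$ has the offset of $x^H$. The claim follows.

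*Counting.* By the Prüfer code, the fraction of trees with a degree above $n/2$ is at most $n\,2^n\,n^{1-n/2}=o(1)$. By Lemma 3, each tree is degenerate with probability at most $2k/T\le1/n$. So for some outcome, $(1-o(1))\,n^{n-2}$ trees are both isolated and nondegenerate. Their tree solutions have pairwise different parities. Lemma 1 gives $\iota_T(K_n)\ge(n-2)\log n-o(1)$. ∎

## 7 Conclusions

For integer instances with spans below the period, on graphs with $k\ge2$, the worst-case number of integer variables is governed by the logarithms of the kernel degrees, capped at $\log T$. Integral cycle bases match it up to a constant exactly when the kernels have bounded average degree. For large periods, the number of spanning trees determines the number of binary variables, and also the width up to a constant factor.

Three questions remain. The first is the exact value of $\iota_T(D)$ on sparse graphs, as we have not optimized the constant $82$. The second is whether polynomial-size formulations can use substantially fewer integer variables if they may contain infeasible tensions and only have to preserve the convex hull of $X$. Our lower bounds do not cover that model. The third is whether a solver benefits from the encoding of Lemma 4, which adds many continuous variables.
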